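# MULTI-MESH TIME MARCHING FOR DISTRIBUTED OPTIMAL CONTROL GOVERNED BY PARABOLIC EQUATIONS: LINEAR WORK WITHOUT STORED FINE TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the storage needed to solve a control constrained parabolic optimal control problem to discretization accuracy, when the data can be read on demand. The main case is a convex problem with Lipschitz cost derivatives, a uniformly convex control cost and a symmetric elliptic operator on a convex polytope. It is discretized by $N$ backward Euler steps and linear elements with $h^2\simeq 1/N$. Using nested meshes, we compute the control, the state and the co-state with $L^2$ error $O(1/N)$, with work and storage both bounded by a constant times those of one forward simulation. No assumption is made on the contact set, and none on the size of the time horizon or of the regularization parameter. If the spatial mesh cannot be coarsened, $O(\log^2N)$ stored vectors suffice for the same work. On nested meshes the result also holds locally for semilinear equations, under a second order condition. For tracking problems with strict complementarity, three sweeps on the finest mesh give the control, and the remaining work is asymptotically negligible. Lower bounds show that compressing the trajectories cannot give these results.

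**Subject classification.** 49J20, 49M25, 65M55, 65Y20.

**Keywords.** parabolic optimal control, time marching, multi-mesh methods, storage complexity, checkpointing

## 1. Introduction

A parabolic equation can be solved one time level after another, so the memory it needs does not grow with the number $N$ of time steps. This remains a main reason for preferring time slabs to general space-time meshes, see [6]. In optimal control the advantage seems to be lost. The state runs forward, the co-state runs backward, and a distributed control is itself a function of space and time.

Li, Liu, Ma and Yan [15] took this global coupling as a reason to give up marching, and treated $x$ and $t$ alike. The same argument underlies later space-time methods such as [14]. They also stressed that the equations which are solved repeatedly can be placed on a much coarser mesh than the control. We show that this second observation, carried far enough, restores the advantage of marching.

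Several ways of reducing storage are known. Checkpointing [7, 8] reverses $N$ steps with a factor $\log N$ in both work and storage. With $s$ checkpoints and at most $t$ repetitions of each step it reverses at most $\binom{s+t}{s}$ steps, so the two factors cannot both be bounded. Moreover, it provides the gradient for a given control, and a distributed control iterate must still be kept. See [4] for its use in parabolic optimization. Time domain decomposition [10] keeps the interface values and the unknowns of one subinterval, which is still a power of $N$. Lossy compression [22], low rank methods [19] and sketching [17] depend on the compressibility of the trajectories. Multigrid methods of the second kind [9, 12] can have optimal work, but they store the finest iterate. To our knowledge, no method has been proved to match a simulation in work and storage at the same time.

We give such a method. Let $d$ be the number of unknowns on one time level.

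* For the convex problem of [15], with a symmetric operator, Lipschitz cost derivatives and nested quasi-uniform meshes, the error $O(1/N+h^2)$ is reached with the work of $O(N)$ time steps and with $O(d)$ stored numbers. On one fixed spatial mesh, $O(d\log^2N)$ numbers suffice (Theorem 5.1).
* The $O(d)$ bound also holds for semilinear equations, near a bounded solution that satisfies a second order condition. It holds in particular for the co-state of a prescribed control. Thus the logarithms of checkpointing disappear when only discretization accuracy is required (Theorem 5.2 and Remark 5.1).
* For tracking problems with strict complementarity, only three sweeps are made on the finest mesh, whatever the regularization parameter (Theorem 5.3).
* Keeping the control in any self-contained encoding takes at least $cNd$ bits in the worst case. Even for smooth data, keeping the control, the state or the co-state in low rank form takes a power of $N$ vectors once the free boundary moves (Theorems 6.1 and 6.2).

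The idea is to represent a fine trajectory as a march driven by a much less accurate trajectory, plus a correction on a very coarse space-time mesh. The less accurate trajectory is represented in the same way. It is so cheap that it can be regenerated, in either direction, whenever it is needed. On nested meshes, only $(\log N)^{O(1)}$ numbers are kept from one sweep to the next.

Several ingredients are borrowed. The coarse correction is a two-grid device for equations of the second kind [2, 9, 12], see also [23]. Nested iteration and the $\tau$-correction are due to Brandt [5], who also proposed to avoid storing fine grids for elliptic problems, see [1]. Lemma 3.1 is a nested form of Griewank's bisection [7]. The control is discretized variationally, as in [11]. Our results are asymptotic and concern prescribed mesh hierarchies. We do not treat adaptive refinement, and we report no computations.

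The paper is organized as follows. Section 2 describes the problems, the schemes and the cost model. Section 3 shows how trajectories are regenerated. Section 4 presents and analyses the algorithm, and Section 5 applies it to the control problems. Section 6 contains the lower bounds.

Throughout, $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded domain and $Q=\Omega\times(0,T)$. We write $\|\cdot\|$ for the space-time $L^2$ norm, also for pairs of functions. The constants $c$ and $C$ may depend on the problem, but not on the discretization.

## 2. Marching Schemes for Optimal Control Governed by Parabolic Equations

Let $\mathcal A=-\operatorname{div}(A\nabla\,\cdot\,)$ with homogeneous Dirichlet conditions, where $A(x)$ is bounded, symmetric and uniformly positive definite. Let $U=L^2(\Omega_U)$, let $B:U\to L^2(\Omega)$ be bounded and linear, and let $K\subset U$ be nonempty, closed and convex. Let $g$ be convex on $L^2(\Omega)$ and $g_U$ uniformly convex on $U$, both with Lipschitz derivatives. The convex problem is

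$$
\min_{u(t)\in K}\int_0^T\big(g(y-y_d)+g_U(u-u_d)\big)\,dt,\qquad \partial_ty+\mathcal Ay=f+Bu,\quad y(0)=y_0, \tag{2.1}
$$

where $f,y_d\in L^2(Q)$, $u_d\in L^2(0,T;U)$ and $y_0\in H_0^1(\Omega)$.

Let $S\sigma$ solve the state equation with source $\sigma$ and zero initial value. Its adjoint $S^*$ solves the same equation backward in time. Let $y^{in}$ solve the homogeneous equation with initial value $y_0$. Put

$$
W=L^2(Q)^2,\qquad \mathcal T=\operatorname{diag}(S,S^*),\qquad w^{in}=(y^{in},0).
$$

For $q\in L^2(\Omega)$, let $\Pi(t,q)$ minimize $g_U(v-u_d(t))+(q,Bv)$ over $v\in K$. It is a Lipschitz function of $u_d(t)$ and $q$. Problem (2.1) has a unique solution, see [15, 21]. It is given by $\bar u=\Pi(t,\bar p)$, where $\bar w=(\bar y,\bar p)$ solves

$$
\bar w=w^{in}+\mathcal T\mathcal N(\bar w) \tag{2.2}
$$

with $\mathcal N(y,p)=\big(f+B\Pi(t,p),\ g'(y-y_d)\big)$.

We also consider the tracking problem used in the experiments of [15]:

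$$
\min_{u\ge\alpha}\ \tfrac12\|y-y_d\|^2+\tfrac\nu2\|u-u_d\|^2,\qquad \partial_ty+\mathcal Ay+\phi(y)=f+u,\quad y(0)=y_0. \tag{2.3}
$$

Here $\nu>0$, $\alpha\in\mathbb R$ and $\phi\in C^3(\mathbb R)$. Its optimality system is (2.2) with $\Pi(t,p)=\max(\alpha,u_d-p/\nu)$ and

$$
\mathcal N(y,p)=\big(f+\Pi(t,p)-\phi(y),\ \ y-y_d-\phi'(y)p\big). \tag{2.4}
$$

In both problems $\mathcal N$ is *local in time*: its value at time $t$ depends only on $t$, $y(t)$ and $p(t)$.

We now describe the discretization. Level $\ell$ has $2^\ell$ time intervals of length $k=T2^{-\ell}$, and a space $V_\ell\subset H_0^1(\Omega)$ of dimension $d_\ell$, with $V_\ell\subset V_{\ell+1}$. The finest level is $L$, and $N=2^L$. We distinguish two cases.

**Case I (nested meshes).** $\Omega$ is a convex polytope and $A$ is Lipschitz. The space $V_\ell$ consists of continuous linear elements on a quasi-uniform mesh of size $h_\ell\simeq2^{-\ell/2}$. Thus $d_\ell\simeq2^{n\ell/2}$.

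**Case II (one spatial mesh).** All $V_\ell$ equal one arbitrary space $V_h$ of dimension $d$, and $y_0\in V_h$. In this case $S$, $y^{in}$, $\bar w$ and $\bar u$ refer to the Galerkin semidiscretization in $V_h$. Constants may depend on $\|y_0\|_{H^1}$, but not on $V_h$.

Let $P_\ell$ be the $L^2$ projection onto $V_\ell$, let $\mathcal A_\ell$ be the Galerkin operator, and let $\langle\cdot\rangle_i$ be the mean over the $i$th time interval. The backward Euler scheme is

$$
(Y_i-Y_{i-1})/k+\mathcal A_\ell Y_i=P_\ell\langle\sigma\rangle_i,\qquad Y_0=P_\ell y_0. \tag{2.5}
$$

The function equal to $Y_i$ on the $i$th interval is written $y_\ell^{in}+S_\ell\sigma$. The adjoint $S_\ell^*$ is the same scheme run backward from zero. We put $\mathcal T_\ell=\operatorname{diag}(S_\ell,S_\ell^*)$ and $w_\ell^{in}=(y_\ell^{in},0)$. The space of pairs of $V_\ell$-valued functions that are constant on the time intervals of level $\ell$ is denoted by $W_\ell$.

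**Cost model.** A *step* of level $\ell$ is the solution of (2.5) on one interval, together with a bounded number of auxiliary operations. These are the assembly of a load vector, a projection, a transfer to or from a coarser space, and a vector update. As in [15], linear systems and integrals are treated as exact. A step costs $\omega_\ell\ge d_\ell$ operations, where $\omega_\ell$ is nondecreasing, and it needs $O(d_\ell)$ numbers of workspace. A *sweep* consists of $2^\ell$ consecutive steps. Thus a simulation on level $L$ has work $N\omega_L$ and storage $O(d_L)$. As in a simulation, the data are read on demand and the result is written out step by step. Neither counts as storage, and the output is never read back.

The first estimate below is well known, see [16, 20]. We include the short proof.

**Lemma 2.1.** *In Cases I and II,*

$$
\|y^{in}+S\sigma-y^{in}_\ell-S_\ell\sigma\|\le C2^{-\ell}\big(\|\sigma\|+\|y_0\|_{H^1}\big). \tag{2.6}
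$$

*Moreover, $\mathcal T$ and $\mathcal T_\ell$ extend to bounded operators from $L^{12/7}(Q)^2$ to $W$, and their difference has norm at most $C2^{-\ell/2}$ between these spaces.*

*Proof.* Let $y=y^{in}+S\sigma$, $G_\ell=\mathcal A_\ell^{-1}P_\ell$ and $E_i=Y_i-y(t_i)$. Apply $G_\ell$ to (2.5) and to the equation for $y$. In Case I this gives

$$
G_\ell(E_i-E_{i-1})+kE_i=kR_i,\qquad R_i=\langle y\rangle_i-y(t_i)-(\mathcal A^{-1}-G_\ell)\langle\mathcal Ay\rangle_i .
$$

In Case II the last term is absent. The operator $G_\ell$ is symmetric and nonnegative, and $G_\ell E_0=0$. Testing with $E_i$ and summing therefore yields $\sum k\|E_i\|_{L^2(\Omega)}^2\le\sum k\|R_i\|_{L^2(\Omega)}^2$.

In Case I, $\mathcal A^{-1}-G_\ell$ has norm at most $Ch_\ell^2$ on $L^2(\Omega)$. Hence the error is at most $2k\|\partial_ty\|+Ch_\ell^2\|\mathcal Ay\|$, without the second term in Case II. Now (2.6) follows from the energy estimate for $\partial_ty$ and $\mathcal Ay$.

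By the basic energy estimate, $S$ and $S_\ell$ are uniformly bounded from $L^2(Q)$ into $L^\infty(0,T;L^2)\cap L^2(0,T;H_0^1)$, which is embedded in $L^3(Q)$. Interpolation with (2.6) gives $\|S-S_\ell\|_{L^2\to L^{12/5}}\le C2^{-\ell/2}$. Time reversal gives the same bounds for $S^*$ and $S_\ell^*$. The last assertion follows by duality. $\square$

## 3. Regeneration of Trajectories from Coarse Data

Fix a base level $b<L$ and a gap $m\ge1$, and write $\ell'=\max(\ell-m,b)$. Suppose that $w_b\in W_b$ and $a_{b+1},\dots,a_\ell\in W_b$ are stored. They define pairs $w_\ell=(y_\ell,p_\ell)\in W_\ell$ recursively by

$$
z_\ell=w_\ell^{in}+\mathcal T_\ell\mathcal N(w_{\ell'}),\qquad w_\ell=z_\ell+a_\ell\qquad(\ell>b). \tag{3.1}
$$

The first component of $z_\ell$ is a forward march and the second is a backward march. To *traverse* $w_\ell$ means to produce both of its components on one time interval after another.

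**Lemma 3.1.** *Let $2^m\ge8L$ and $b<\ell\le L$. Then $w_\ell$ can be traversed, in either direction, with work at most $CL2^\ell\omega_\ell$ and with additional storage at most $CL\sum_id_{\ell-im}$. The sum is over all $i\ge0$ with $\ell-im>b$.*

*Proof.* Put $\ell_i=\ell-im$, and call the two components of $z_{\ell_i}$ the marches of generation $i$. Since $\mathcal N$ is local in time, a step of such a march needs only its entering vector, the stored data, and the marches of generation $i+1$ (if there are any) on the current interval. We add an auxiliary march of generation $-1$ and level $\ell_{-1}=\ell+1$. It runs in the desired direction, and its steps only hand over the current value of $w_\ell$.

Let $I$ be a time interval of level $j$. A march of level at least $j$ is called *ready* on $I$ if the vector with which it enters $I$ is in memory. A march of level less than $j$ is called ready on $I$ if its value on $I$ is in memory.

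We define a procedure $\mathrm{Run}(z,I)$ for a march $z$ of generation $i$ with $\ell_i\ge j$. It requires that $z$ and all marches of generations $i'>i$ be ready on $I$. It advances $z$ across $I$, overwriting the entering vector of $z$.

If $j=\ell_i$, it performs one step. This is possible because generation $i+1$ has level less than $j$.

If $j<\ell_i$, it first treats the marches $z'$ of generations $i'>i$ with $\ell_{i'}\ge j$, in order of increasing level.

* If $\ell_{i'}=j$, it performs the step of $z'$ on $I$ and records the result.
* If $\ell_{i'}>j$, it copies the entering vector of $z'$ and applies $\mathrm{Run}(z',I')$ to the copy, where $I'$ is the half of $I$ that $z'$ crosses first. It records the resulting vector at the midpoint.

After its treatment, $z'$ is ready on both halves of $I$. By the order of treatment, the requirement of each call is met. Finally the procedure applies $\mathrm{Run}(z,\cdot)$ to the two halves in the direction of $z$, and releases its records.

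On $(0,T)$ all marches are ready, with entering vectors $P_{\ell_i}y_0$ and $0$. Running the auxiliary march there traverses $w_\ell$. Each nested call halves the interval, so at most $L+2$ calls are open at once. Each holds a bounded number of vectors per generation. This proves the storage bound.

Let $\Gamma_i$ be the least number such that every call for generation $i$, on an interval of any level $j$, costs at most $2^{-j}\Gamma_i$. A copy costs no more than a step, so the treatment of one $z'$ costs at most $2^{-j}\Gamma_{i'}$. There are two marches per generation. Summing over all intervals of levels less than $\ell_i$, we obtain

$$
\Gamma_i\le C'2^{\ell_i}\omega_\ell+2\ell_i\sum_{i'>i}\Gamma_{i'} .
$$

Since $4L\,2^{-m}/(1-2^{-m})\le1$, downward induction gives $\Gamma_i\le2C'2^{\ell_i}\omega_\ell$ for $i\ge0$. Then $\Gamma_{-1}\le CL2^\ell\omega_\ell$. $\square$

We apply the lemma to $w_{\ell'}$, which is simply read if $\ell'=b$. *One* component of $w_\ell$, in its natural direction, is then obtained from a single sweep of level $\ell$ fed by a traversal of $w_{\ell'}$. The overhead of this sweep is

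$$
\text{work}\ \le CL2^{-m}\,2^\ell\omega_\ell,\qquad \text{storage}\ \le CL\sum_{i\ge1}d_{\ell-im}. \tag{3.2}
$$

## 4. A Multi-Mesh Marching Algorithm

We now determine the corrections $a_\ell$. Let $\bar w$ solve (2.2), with $\mathcal N$ local in time. Let $Z=L^q(Q)^2$ for some $q\in(1,2]$, and let $\varepsilon_\ell=2^{-r\ell}$. We make the following assumptions, with $\gamma,r,\theta>0$ and $C_\times\ge0$.

**(A1)** $\mathcal T:Z\to W$ is bounded, and $\|\mathcal T-\mathcal T_\ell\|_{Z\to W}\le C2^{-\gamma\ell}$.

**(A2)** $\|w_\ell^{in}+\mathcal T_\ell\mathcal N(\bar w)-\bar w\|\le C_0\varepsilon_\ell$.

**(A3)** $\mathcal N:W\to Z$ is Lipschitz, and for $w=(y,p)$ and $w'=(y',p')$,

$$
\|\mathcal N(y,p)-\mathcal N(y,p')-\mathcal N(y',p)+\mathcal N(y',p')\|_Z\le C_\times\|w-w'\|^{1+\theta}.
$$

**(A4)** A bounded linear operator $D$ on $W$ is given, local in time, such that $I-\mathcal TD$ is invertible. There are an equivalent norm $\|\cdot\|_*$ on $W$ and numbers $\rho<1$ and $R\in(0,\infty]$ such that

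$$
\big\|(I-\mathcal TD)^{-1}\mathcal T\big(\mathcal N(\bar w+e)-\mathcal N(\bar w)-De\big)\big\|_*\le\rho\|e\|_*\qquad\text{for }\|e\|_*\le R .
$$

An initial guess $w^0$ is given, on a level independent of $L$, with $\|w^0-\bar w\|_*\le R/2$.

Let $m$ be the least integer with $2^m\ge8L^4$ in Case I, and with $2^m\ge8L$ in Case II. For a small constant $\mu\in(0,1)$ to be fixed below, let $b\ge m$ be the least integer with

$$
2^{rm-\gamma b}\le\mu,\qquad C_\times2^{r(1+\theta)m-r\theta b}\le\mu . \tag{4.1}
$$

Thus $b=O(\log L)$, and $b\to\infty$ as $L\to\infty$. Put $\rho_1=(1+\rho)/2$.

**Lemma 4.1.** *For large $L$ there is a linear map $M$ on $W_b$, uniformly bounded and applicable with $O(1)$ sweeps of level $b$, such that*

$$
\Phi(x)=x+M\big(\mathcal T_b(\mathcal N(\bar w+x)-\mathcal N(\bar w))-x\big)
$$

*satisfies $\|\Phi(x)\|_*\le\rho_1\|x\|_*$ for all $x\in W_b$ with $\|x\|_*\le R$.*

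*Proof.* By (A1), $E_b=I-\mathcal T_bD$ converges in norm to $I-\mathcal TD$. For large $b$ it therefore has a uniformly bounded inverse, and it maps $W_b$ onto itself. With $M=E_b^{-1}$ we would have

$$
\Phi(x)=E_b^{-1}\mathcal T_b\big(\mathcal N(\bar w+x)-\mathcal N(\bar w)-Dx\big).
$$

The bracket has $Z$-norm at most $C\|x\|_*$. Hence (A1) and (A4) give $\|\Phi(x)\|_*\le(\rho+C2^{-\gamma b})\|x\|_*$.

Changing $M$ by an operator of norm $\eta$ changes $\Phi(x)$ by at most $C\eta\|x\|_*$. The restriction of $E_b$ to $W_b$ has a uniformly bounded condition number. So we may take for $M$ a fixed number of Richardson iterations for its normal equations. Each of them consists of level $b$ sweeps and operations that are local in time. $\square$

The unknown of our iteration is an approximation $s\in W_b$ of $\bar s=\mathcal T_b\mathcal N(\bar w)$. On the base level put

$$
w_b(s)=w_b^{in}+s,\qquad \Psi_b(s)=\mathcal T_b\mathcal N(w_b(s)).
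$$

For $\ell>b$, once $w_{\ell'}$ is known, define $z_\ell$ by (3.1) and put

$$
\hat s_\ell=\mathcal T_b\mathcal N(w_{\ell'}),\qquad w_\ell(s)=\big(y_\ell(s),p_\ell(s)\big)=z_\ell+s-\hat s_\ell,
$$

$$
\Psi_\ell(s)=\mathcal T_b\mathcal N\big(y_\ell(s),p_{\ell'}\big)+\mathcal T_b\mathcal N\big(y_{\ell'},p_\ell(s)\big)-\hat s_\ell. \tag{4.2}
$$

No term of (4.2) contains both components of level $\ell$. For this reason no march of level $\ell$ has to be reversed when $\Psi_\ell$ is evaluated. Fix an integer $J$ with $\rho_1^J2^r\le1/2$.

**Algorithm (MM).**

1. Starting from $s=w^0-w_b^{in}$, repeat $s\leftarrow s+M(\Psi_b(s)-s)$ a total of $Jb$ times. Call the result $s_b$, and store $w_b=w_b(s_b)$.
2. For $\ell=b+1,\dots,L$, compute $\hat s_\ell$. Starting from $s=s_{\ell-1}$, repeat $s\leftarrow s+M(\Psi_\ell(s)-s)$ a total of $J$ times. Call the result $s_\ell$, and store $a_\ell=s_\ell-\hat s_\ell$. Thus $w_\ell=w_\ell(s_\ell)$.
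3. Write out $p_L$ and $u_L=\Pi(t,p_L)$ in a backward sweep. If the state is wanted, write out $y_L$ in a forward sweep.

**Lemma 4.2.** *Assume (A1)–(A4). If $\mu$ is small enough and $L$ is large, then $\|w_\ell-\bar w\|\le C\varepsilon_\ell$ for $b\le\ell\le L$.*

*Proof.* Write $x=s-\bar s$. Then $w_\ell(s)=\bar w+x+\delta_\ell$, where

$$
\delta_\ell=\big(w_\ell^{in}+\mathcal T_\ell\mathcal N(\bar w)-\bar w\big)+(\mathcal T_\ell-\mathcal T_b)\big(\mathcal N(w_{\ell'})-\mathcal N(\bar w)\big). \tag{4.3}
$$

The second term is absent for $\ell=b$. One iteration replaces $x$ by

$$
x^+=\Phi(x)+M\big(\Psi_\ell(s)-\mathcal T_b\mathcal N(\bar w+x)\big).
$$

By Lemma 4.1 and (A3), for $\|x\|_*\le R$,

$$
\|x^+\|_*\le\rho_1\|x\|_*+C_1\big(\|\delta_\ell\|+C_\times\|w_\ell(s)-w_{\ell'}\|^{1+\theta}\big). \tag{4.4}
$$

Again the last term is absent for $\ell=b$. The constant $C_1$, and the constants $C$ in this proof, do not depend on $\mu$. Put $\Lambda=2C_1(C_0+2)/(1-\rho_1)$. For large $L$ we have $\Lambda\varepsilon_b\le R$. We prove by induction that

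$$
\|s_\ell-\bar s\|_*\le\Lambda\varepsilon_\ell,\qquad\|\delta_\ell\|\le(C_0+1)\varepsilon_\ell . \tag{4.5}
$$

These two bounds imply the lemma.

Let $\ell=b$. The second bound follows from (A2). The initial value $x=w^0-\bar w-\delta_b$ is bounded, and lies in the ball of radius $R$ for large $L$. By (4.4),

$$
\|x^+\|_*\le\rho_1\|x\|_*+\tfrac12(1-\rho_1)\Lambda\varepsilon_\ell . \tag{4.6}
$$

So the iterates stay in that ball. Since $\rho_1^{Jb}\le2^{-b}\varepsilon_b$, the first bound in (4.5) holds for large $L$.

Let $\ell>b$. The induction hypothesis gives $\|w_{\ell'}-\bar w\|\le C2^{rm}\varepsilon_\ell$. By (4.3), (A1), (A2) and (4.1),

$$
\|\delta_\ell\|\le C_0\varepsilon_\ell+C2^{rm-\gamma b}\varepsilon_\ell\le(C_0+C\mu)\varepsilon_\ell .
$$

The iteration starts with $\|x\|_*\le2^r\Lambda\varepsilon_\ell$. As long as this bound holds, we have $\|w_\ell(s)-w_{\ell'}\|\le C2^{rm}\varepsilon_\ell$, and hence

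$$
C_\times\|w_\ell(s)-w_{\ell'}\|^{1+\theta}\le CC_\times2^{r(1+\theta)m-r\theta b}\varepsilon_\ell\le C\mu\varepsilon_\ell .
$$

Fix $\mu$ so that $C\mu\le1$ in both estimates. Then (4.6) holds on level $\ell$, and it preserves the bound on $x$. After $J$ iterations, $\|x\|_*\le(\rho_1^J2^r+\frac12)\Lambda\varepsilon_\ell\le\Lambda\varepsilon_\ell$. $\square$

**Theorem 4.1.** *Assume (A1)–(A4), and let $L$ be large. Then (MM) yields $\|w_L-\bar w\|\le CN^{-r}$ with work at most $CN\omega_L$. In Case I it needs the workspace of one sweep of level $L$ and $O(d_L/L)$ further numbers. In Case II it needs $O((L^2+L2^b)d)$ numbers.*

*Proof.* The error bound is Lemma 4.2.

To compute $\hat s_\ell$, we traverse $w_{\ell'}$, accumulate the level $b$ load vectors of $\mathcal N(w_{\ell'})$, and apply $\mathcal T_b$. The loads for the first term of (4.2) are accumulated during one forward sweep of level $\ell$, fed by a traversal of $w_{\ell'}$. Those for the second term are accumulated during one backward sweep. By (3.2), level $\ell$ costs at most $CJ2^\ell\omega_\ell$. Step 1 costs at most $CJb2^b\omega_b$, and $b2^b=L^{O(1)}$. Summing over the levels gives the work bound.

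The stored elements of $W_b$ occupy $O(L2^bd_b)$ numbers. In Case I this is $L^{O(1)}$, and the storage in (3.2) is at most $CL2^{-nm/2}d_L\le Cd_L/L$. In Case II the storage in (3.2) is at most $CL^2d$. $\square$

The number $J$ depends on the conditioning of the problem. Under one more assumption, this dependence can be removed from the leading term of the work.

**Theorem 4.2.** *In Case I, assume (A1)–(A4), and let $\mathcal N:W\to Z$ be Fréchet differentiable at $\bar w$. Let $\eta>0$. For large $L$, a variant of (MM) has the error and storage bounds of Theorem 4.1 and makes only three sweeps of level $L$, or four if the state is wanted. All its other work is at most $\eta N\omega_L$.*

*Proof.* Fix an integer $i\ge1$, and stop Step 2 at $\ell=L-i$. For large $L$ we have $L'\le\ell$. Hence $w_{L'}$ is available, and $\|\delta_L\|\le(C_0+1)\varepsilon_L$ as before. With two sweeps of level $L$, compute

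$$
\tau=\Psi_L(s_\ell)-\Psi_\ell(s_\ell).
$$

Starting from $s_\ell$, repeat $s\leftarrow s+M(\Psi_\ell(s)+\tau-s)$ a total of $iJ$ times. Take the result as $s_L$, store $a_L=s_L-\hat s_L$, and go to Step 3.

Let $\mathcal N'$ be the derivative at $\bar w$. As $L\to\infty$ with $i$ fixed, $2^m$ grows only polynomially in $L$. So the mixed differences in (A3) are $O((2^{rm}\varepsilon_\ell)^{1+\theta})=o(\varepsilon_L)$. Therefore, uniformly for $\|x\|_*\le\Lambda\varepsilon_\ell$ and $j\in\{\ell,L\}$,

$$
\Psi_j(s)=\bar s+\mathcal T_b\mathcal N'(x+\delta_j)+o(\varepsilon_L).
$$

In $\Psi_\ell(s)+\tau$ the terms containing $\delta_\ell$ and $s_\ell-\bar s$ cancel. Thus

$$
\Psi_\ell(s)+\tau=\mathcal T_b\mathcal N(\bar w+x+\delta_L)+o(\varepsilon_L).
$$

For large $L$ the new iteration therefore satisfies (4.6) with $\varepsilon_L$ in place of $\varepsilon_\ell$. It ends with $\|x\|_*\le\Lambda\varepsilon_L$.

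By (3.2), the work outside the sweeps of level $L$ is at most $C(i2^{-i}+1/L)N\omega_L$. Choose first $i$ and then $L$ large. $\square$

**Remark 4.1.** Sections 3 and 4 use only two features of (2.5): one vector passes from step to step, and a bounded number of vectors describes the solution on a step. They apply equally to discontinuous Galerkin time stepping of any fixed degree, with whatever order $r$ holds in (A2).

## 5. Work and Storage Estimates for the Control Problems

We first verify (A4) for the convex problem, where it holds globally.

**Lemma 5.1.** *For problem (2.1), assumption (A4) holds with $\|\cdot\|_*=\|\cdot\|$, $R=\infty$ and $w^0=0$.*

*Proof.* The Lipschitz map $-B\Pi(t,\cdot)$ is the gradient of the convex function

$$
\psi_t(q)=\max_{v\in K}\big\{-g_U(v-u_d(t))-(q,Bv)\big\}.
$$

Let $\lambda>0$ be a common Lipschitz constant of $g'$ and the $\psi_t'$. Put $D(e_1,e_2)=\lambda(-e_2,e_1)$. Then

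$$
\mathcal N(\bar w+e)-\mathcal N(\bar w)-De=-D\Theta,
$$

where

$$
\Theta_1=e_1-\lambda^{-1}\big(g'(\bar y-y_d+e_1)-g'(\bar y-y_d)\big),\qquad
\Theta_2=e_2-\lambda^{-1}\big(\psi_t'(\bar p+e_2)-\psi_t'(\bar p)\big).
$$

If a convex function $F$ has a $\lambda$-Lipschitz gradient, then $I-\lambda^{-1}F'$ is nonexpansive. This follows from the Baillon–Haddad theorem, see [3]. Hence $\|\Theta\|\le\|e\|$.

The operator $\mathcal K=\mathcal TD$ is given by $\mathcal Ke=\lambda(-Se_2,S^*e_1)$. It is skew-adjoint, and $\|\mathcal K\|\le\lambda T$. So $I-\mathcal K$ has an inverse of norm at most one, and

$$
\|(I-\mathcal K)^{-1}\mathcal K\|\le\rho:=\frac{\lambda T}{\sqrt{1+\lambda^2T^2}}<1.\qquad\square
$$

**Theorem 5.1.** *Consider the convex problem (2.1) under the assumptions of Section 2, and let $N=2^L$ be large. Started from zero, (MM) yields*

$$
\|\bar u-u_L\|+\|\bar y-y_L\|+\|\bar p-p_L\|\le CN^{-1}
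$$

*with work at most $CN\omega_L$. In Case I its storage is $O(d_L)$. In Case II, where the error is measured against the semidiscrete solution, its storage is $O(d\log^2N)$.*

*Proof.* Take $Z=W$. The map $\mathcal N$ is Lipschitz and is the sum of a function of $y$ and a function of $p$. So (A3) holds with $C_\times=0$. Lemma 5.1 gives (A4).

With $e=-\bar w$, (A4) and (2.2) give $(1-\rho)\|\bar w\|\le\|w^{in}+\mathcal T\mathcal N(0)\|$. Hence $\|\mathcal N(\bar w)\|\le C$, uniformly in $V_h$ in Case II. Then (2.6) and its time reversal give (A1) and (A2) with $\gamma=r=1$.

Now apply Theorem 4.1. In Case II, (4.1) gives $2^b\le CL$. The bound for the control follows from the Lipschitz continuity of $\Pi$. $\square$

We turn to problem (2.3) in Case I. Let $\bar w$ solve its optimality system, with $\bar y,\bar p\in L^\infty(Q)$, and put $\bar v=u_d-\bar p/\nu$. Let $\hat S$ be the solution operator of $\partial_t+\mathcal A+\phi'(\bar y)$ with zero initial value, and let

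$$
H=\hat S^*\big(1-\phi''(\bar y)\bar p\big)\hat S .
$$

Then $\nu I+H$ is the Hessian of the reduced cost. We assume the strong second order condition: for some $\beta>0$ and $\kappa\in(0,\nu]$,

$$
\nu\|\zeta\|^2+(H\zeta,\zeta)\ge\kappa\|\zeta\|^2\quad\text{for all }\zeta\in L^2(Q)\text{ that vanish where }\bar v\le\alpha-\beta. \tag{5.1}
$$

We make two truncations in (2.4), neither of which affects $\bar w$. We multiply $\phi$ by a smooth, compactly supported function equal to one near the range of $\bar y$. We also replace $\phi'(y)p$ by $\phi'(y)\pi(p)$, where $\pi\in C_c^\infty(\mathbb R)$ is the identity near the range of $\bar p$. Let $Z=L^{12/7}(Q)^2$.

**Lemma 5.2.** *The truncated map satisfies (A3) with $\theta=1/6$. Under (5.1), assumption (A4) holds for every discrete $w^0$ sufficiently close to $\bar w$ in $W$.*

*Proof.* The truncated map is Lipschitz on $W$. Its mixed difference is

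$$
\big(0,\ -(\phi'(y)-\phi'(y'))(\pi(p)-\pi(p'))\big).
$$

This is bounded pointwise by $C\min(1,|w-w'|^2)\le C|w-w'|^{7/6}$. Since $\frac76\cdot\frac{12}7=2$, (A3) follows.

Let $\chi_0:\mathbb R\to[0,1]$ be Lipschitz, equal to zero below $\alpha-\beta$ and to one above $\alpha-\beta/2$. For $w=(y,p)$ define

$$
D[w]e=\Big(-\phi'(y)e_1-\tfrac1{2\nu}\chi_0(u_d-p/\nu)e_2,\ \ \big(1-\phi''(y)\pi(p)\big)e_1-\phi'(y)e_2\Big).
$$

We first take $D=D[\bar w]$. Put $\chi=\chi_0(\bar v)$ and

$$
\Delta_e=\max(\alpha,\bar v-e_2/\nu)-\max(\alpha,\bar v),\qquad \xi=\Delta_e+e_2/(2\nu).
$$

Since $\Delta_e$ lies between $0$ and $-e_2/\nu$, we have $|\xi|\le|e_2|/(2\nu)$. The function $(1-\chi)\Delta_e$ vanishes unless $|e_2|\ge\nu\beta/2$. The Taylor remainders of the smooth terms are bounded by $C\min(|e|,|e|^2)$. Hence

$$
\mathcal N(\bar w+e)-\mathcal N(\bar w)-De=(\chi\xi,0)+\mathcal R,\qquad\|\mathcal R\|_Z\le C\|e\|^{7/6}. \tag{5.2}
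$$

The equation $(I-\mathcal TD)x=\mathcal T(\chi\xi,0)$ is equivalent to

$$
x_1=\hat S\chi\big(\xi-\tfrac1{2\nu}x_2\big),\qquad x_2=\hat S^*\big(1-\phi''(\bar y)\bar p\big)x_1 .
$$

By (5.1), the bounded self-adjoint operator $H_\chi=\chi^{1/2}H\chi^{1/2}$ satisfies $H_\chi\ge\kappa-\nu$. Eliminating $x_1$, we find

$$
\chi^{1/2}x_2=(2\nu+H_\chi)^{-1}H_\chi\big(2\nu\chi^{1/2}\xi\big).
$$

With $\xi=0$ these formulas give $x=0$. Since $\mathcal T$ is compact on $W$, the operator $I-\mathcal TD$ is invertible.

For $\lambda>-\nu$ we have $|\lambda/(2\nu+\lambda)|<1$. So there is $\rho_0<1$ with

$$
\|\chi^{1/2}x_2\|\le\rho_0\|\chi^{1/2}e_2\|,\qquad\|x\|\le C\|\chi^{1/2}e_2\|.
$$

Put $\|e\|_*=\|\chi^{1/2}e_2\|+\eta\|e\|$, with $\eta>0$ so small that $\rho_0+C\eta<1$. By (5.2), the inequality in (A4) holds for some $\rho<1$ and a small $R$.

Finally, the coefficients of $D[w]$ are bounded and Lipschitz in $w$. Hölder's inequality gives

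$$
\|D[w^0]-D[\bar w]\|_{W\to Z}\le C\|\min(1,|w^0-\bar w|)\|_{L^{12}(Q)}\le C\|w^0-\bar w\|^{1/6}.
$$

Thus for $w^0$ close to $\bar w$, (A4) holds with the computable operator $D=D[w^0]$, the same $R$ and a slightly larger $\rho$. $\square$

**Theorem 5.2.** *In Case I, let $\bar w$ be a bounded solution of the optimality system of (2.3) that satisfies (5.1). Let a sufficiently accurate initial guess be given on a fixed level. Then for large $N$, (MM) with the above truncations computes $\bar u$, $\bar y$ and $\bar p$ with $L^2$ error $O(N^{-1})$, work $O(N\omega_L)$ and storage $O(d_L)$.*

*Proof.* Lemma 2.1 gives (A1) with $\gamma=1/2$. It also gives (A2) with $r=1$, because $\mathcal N(\bar w)\in W$. Apply Lemma 5.2 and Theorem 4.1. $\square$

**Theorem 5.3.** *Consider (2.3) in Case I, either with $\phi=0$ or under the assumptions of Theorem 5.2. Suppose that $\{\bar v=\alpha\}$ has measure zero, and let $\eta>0$. For large $N$, the control is obtained with error $O(N^{-1})$ and storage $O(d_L)$ by three sweeps of level $L$ and further work at most $\eta N\omega_L$.*

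*Proof.* Assumptions (A1)–(A4) hold with $Z=L^{12/7}(Q)^2$. For $\phi=0$ we use Lemma 5.1 in place of Lemma 5.2. By Theorem 4.2, it remains to show that $\mathcal N$ is differentiable at $\bar w$. The smooth terms were treated in (5.2). For the maximum,

$$
\big|\Delta_e+\nu^{-1}1_{\{\bar v>\alpha\}}e_2\big|\le\nu^{-1}|e_2|\,1_{F},\qquad F=\{\nu|\bar v-\alpha|\le|e_2|\}.
$$

The $L^{12/7}$ norm of the right side is at most $C\|e\|\,|F|^{1/12}$. The measure $|F|$ tends to zero with $\|e\|$, because $\{\bar v=\alpha\}$ is a null set. $\square$

**Remark 5.1.** Examples 1 and 2 of [15] fall under Theorem 5.1. In Example 3 of [15], $\phi(y)=y^3$ and $\bar p=0$, so $H\ge0$ and Theorem 5.2 applies.

If the control is prescribed, it can be absorbed into $f$, and the term $\Pi$ disappears from (2.4). The proof of Lemma 5.2 then works with $\chi_0=0$ and without (5.1). So a bounded state and its co-state, and hence a gradient, are obtained from a sufficiently accurate coarse guess with the bounds of Theorem 5.2. This does not conflict with the binomial bound of [8], which concerns exact reversal.

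**Remark 5.2.** Algorithm (MM) writes the control out from $t=T$ to $t=0$. Lemma 3.1 with $\ell=L$ gives the opposite order, at the price of a factor $\log N$ in work and at most that factor in storage.

## 6. Lower Bounds for Stored Trajectories

We now show that compression cannot replace regeneration. In this section we consider (2.3) with $\phi=0$, $\mathcal A=-\Delta$, $\alpha=0$ and $y_0=0$.

**Theorem 6.1.** *Let $u_d=0$, and let $f$ and $y_d$ range over the unit ball of $L^2(Q)$. Consider any encoding from which $\bar u$ can be recovered within $\varepsilon$ in $L^2(Q)$ without access to the data. For small $\varepsilon$, it needs at least $c\,\varepsilon^{-(n+2)/2}$ bits in the worst case.*

*Proof.* For small $\delta$, choose $P\simeq\delta^{-(n+2)/2}$ disjoint boxes in $Q$ of width $\sqrt\delta$ and duration $\delta$. Place in each a rescaled copy $\varphi_i$ of a fixed nonnegative smooth bump. For an index set $\mathcal I$ put

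$$
\bar u=c_0\delta\sum_{i\in\mathcal I}\varphi_i,\quad \bar y=0,\quad \bar p=-\nu\bar u,\quad f=-\bar u,\quad y_d=\partial_t\bar p+\Delta\bar p .
$$

These functions satisfy the optimality system, and the data lie in the unit ball if $c_0$ is small. By the Gilbert–Varshamov bound there are $2^{cP}$ index sets, any two of which differ in at least $P/4$ places. Their controls are at mutual distance at least $c\delta$. For $\delta=C\varepsilon$ with $C$ large, they need different codes. $\square$

For $\varepsilon\simeq1/N$ this is $cNd_L$ bits in Case I.

Smooth data do not rescue methods that store spatial vectors. We say that a function has *rank at most $M$* if it has the form $\sum_{i=1}^Ma_i(t)b_i(x)$ with $L^2$ factors. This covers low rank formats. It also covers piecewise polynomials in time with $M$ coefficient functions in total, for any degrees, step sizes and spatial meshes. The next result is akin to the width bound for transport problems in [18].

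**Theorem 6.2.** *Let $f$, $y_d$ and $u_d$ be smooth. Suppose that the free boundary moves, in the sense that $\bar v=0$, $\partial_t\bar v\ne0$ and $\nabla\bar v\ne0$ at some point of $Q$. Then every $\zeta$ of rank at most $M$ satisfies*

$$
\|\bar u-\zeta\|\ge cM^{-3/2},\qquad\|\bar y-\zeta\|\ge cM^{-7/2},\qquad\|\bar p-\zeta\|\ge cM^{-11/2}.
$$

*Proof.* It suffices to treat large $M$. Since $\bar u=\bar v_+$, interior $L^q$ and Schauder estimates [13] show that $\bar u$ is locally Hölder continuous, and then that $\bar v\in C^2(Q)$. After renumbering the coordinates, the set $\{\bar v=0\}$ is near the given point a graph $x_1=\xi(x',t)$ over a small cube, with $|\partial_t\xi|\ge c$.

Choose $\vartheta\in C_c^\infty(-1,1)$ orthogonal to affine functions, with $\int t_+\vartheta\,dt=1$. Choose a nonnegative $\psi\in C_c^\infty(\mathbb R^n)$ of integral one, supported in a sufficiently small ball about the origin. Let

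$$
\varphi=\psi\big((x-\hat x)/k\big)\,\vartheta\big((t-\hat t)/k\big),
$$

with $(\hat x,\hat t)$ near the given point. By Taylor's formula, the integral of $\varphi$ against a fixed $C^2$ function is $O(k^{n+3})$. If $(\hat x,\hat t)$ lies on the graph, then for small $k$

$$
(\bar u,\varphi)=k^{n+2}\iint\big(\nabla\bar v(\hat x,\hat t)\cdot x+\partial_t\bar v(\hat x,\hat t)\,t\big)_+\psi(x)\vartheta(t)\,dx\,dt+O(k^{n+3})\ge ck^{n+2}.
$$

Take $k\simeq1/M$, and choose $4M$ times $t_i$ in the cube with spacing $C_2k$, where $C_2$ is a large constant. Take $\simeq k^{1-n}$ points $x_l'$ in the cube with spacing $2k$. Put

$$
x_{il}=(\xi(x_l',t_i),x_l'),\qquad\psi_i=\sum_l\psi\big((x-x_{il})/k\big),\qquad\vartheta_j=\vartheta\big((t-t_j)/k\big).
$$

The functions $\psi_i\vartheta_j$ have disjoint supports. For $i\ne j$, each bump of $\psi_i\vartheta_j$ lies on one side of the graph, where $\bar u$ equals either $0$ or $\bar v$.

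Let $(\zeta_0,\zeta_1,\zeta_2)=(\bar u,\bar y,\bar p)$, and let $\mathcal L_0=I$, $\mathcal L_1=\partial_t-\Delta$ and $\mathcal L_2=\Delta^2-\partial_t^2$. By the optimality system, $\mathcal L_s\zeta_s-\bar u$ is smooth for $s=0,1,2$. For fixed $s$ define the $4M\times4M$ matrix

$$
X(\zeta)_{ij}=\big(\zeta,\mathcal L_s^*(\psi_i\vartheta_j)\big).
$$

The diagonal entries of $X(\zeta_s)$ are at least $ck^3$. The other entries are $O(k^4)$, so together they have Frobenius norm $O(k^3)$. If $\zeta$ has rank at most $M$, then $X(\zeta)$ has rank at most $2M$. The Eckart–Young theorem, applied to the diagonal part, gives

$$
\|X(\zeta_s-\zeta)\|_F\ge ck^3\sqrt{2M}-Ck^3\ge ck^{5/2}.
$$

On the other hand, the functions $\mathcal L_s^*(\psi_i\vartheta_j)$ have disjoint supports and norms at most $Ck^{1-2s}$. Hence $\|X(\zeta_s-\zeta)\|_F\le Ck^{1-2s}\|\zeta_s-\zeta\|$. It follows that $\|\zeta_s-\zeta\|\ge ck^{3/2+2s}$. $\square$

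The hypothesis holds, for instance, if $\nu$ is large and $u_d$ is an affine function that depends on both $x$ and $t$ and changes sign in $Q$. Indeed, $\bar p/\nu\to0$ in $C^1_{loc}(Q)$ as $\nu\to\infty$.

Theorem 6.2 gives a precise form to the remark in [15] that higher order time stepping does not resolve a moving singularity of the control well. It also shows that keeping the control, the state or the co-state to accuracy $O(1/N)$ takes at least $cN^{2/3}$, $cN^{2/7}$ or $cN^{2/11}$ spatial vectors, respectively. By Theorem 5.1, all three can be computed to that accuracy with $O(\log^2N)$ vectors on one sufficiently fine mesh, and with the storage of $O(1)$ vectors on nested meshes.

## References

[1] M. F. Adams, J. Brown, M. Knepley and R. Samtaney, Segmental refinement: a multigrid technique for data locality, SIAM J. Sci. Comput. 38 (2016).

[2] K. E. Atkinson, Iterative variants of the Nyström method for the numerical solution of integral equations, Numer. Math. 22 (1973).

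[3] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

[4] R. Becker, D. Meidner and B. Vexler, Efficient numerical solution of parabolic optimization problems by finite element methods, Optim. Methods Softw. 22 (2007).

[5] A. Brandt, Multi-level adaptive solutions to boundary-value problems, Math. Comp. 31 (1977).

[6] M. Feischl, B. Gräßle and D. Niederkofler, Instance optimality of a space-time adaptive Radau method, arXiv:2611.40978, 2026.

[7] A. Griewank, Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation, Optim. Methods Softw. 1 (1992).

[8] A. Griewank and A. Walther, Algorithm 799: Revolve, ACM Trans. Math. Software 26 (2000).

[9] W. Hackbusch, On the fast solving of parabolic boundary control problems, SIAM J. Control Optim. 17 (1979).

[10] M. Heinkenschloss, A time-domain decomposition iterative method for the solution of distributed linear quadratic optimal control problems, J. Comput. Appl. Math. 173 (2005).

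[11] M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, Comput. Optim. Appl. 30 (2005).

[12] C. T. Kelley and E. W. Sachs, Multilevel algorithms for constrained compact fixed point problems, SIAM J. Sci. Comput. 15 (1994).

[13] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, Linear and Quasilinear Equations of Parabolic Type, AMS, 1968.

[14] U. Langer, O. Steinbach, F. Tröltzsch and H. Yang, Unstructured space-time finite element methods for optimal control of parabolic equations, SIAM J. Sci. Comput. 43 (2021).

[15] R. Li, W. Liu, H. Ma and N. Yan, Adaptive finite element approximation for distributed optimal control governed by parabolic equations, preprint.

[16] D. Meidner and B. Vexler, A priori error estimates for space-time finite element discretization of parabolic optimal control problems, Parts I and II, SIAM J. Control Optim. 47 (2008).

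[17] R. Muthukumar, D. P. Kouri and M. Udell, Randomized sketching algorithms for low-memory dynamic optimization, SIAM J. Optim. 31 (2021).

[18] M. Ohlberger and S. Rave, Reduced basis methods: success, limitations and future challenges, Proceedings of ALGORITMY, 2016.

[19] M. Stoll and T. Breiten, A low-rank in time approach to PDE-constrained optimization, SIAM J. Sci. Comput. 37 (2015).

[20] V. Thomée, Galerkin Finite Element Methods for Parabolic Problems, 2nd ed., Springer, 2006.

[21] F. Tröltzsch, Optimal Control of Partial Differential Equations, AMS, 2010.

[22] M. Weiser and S. Götschel, State trajectory compression for optimal control with parabolic PDEs, SIAM J. Sci. Comput. 34 (2012).

[23] J. Xu, Two-grid discretization techniques for linear and nonlinear PDEs, SIAM J. Numer. Anal. 33 (1996).
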